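# Decentralized Federated Learning with Lipschitz Hessians: The Optimal Balance of Local Updates, Communication Steps and Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning (DFL) alternates $\tau_1$ computation steps with $\tau_2$ communication steps. We determine, up to logarithmic factors, the best convergence that any algorithm can obtain from this schedule, for every connected network and every $(\tau_1,\tau_2)$. The loss is non-convex with Lipschitz gradient and Hessian, and all nodes sample from the same distribution. One algorithm, nested DFL (N-DFL), is optimal in all these cases. On a complete graph, there is a range in which the optimal number of rounds decreases as $\tau_1^{-1/8}$. For a small target gradient norm $\epsilon$, linear speedup on $N$ nodes takes order $N^{1/7}\epsilon^{-3/2}$ rounds, against $\epsilon^{-7/4}$ without local updates. With quantized messages, N-DFL also attains the optimal tradeoff between computation steps and transmitted bits among all compression schemes.

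**Index Terms.** Compressed communication, decentralized learning, local updates, lower bounds.

## I. Introduction

When training is spread over many devices, communication becomes as scarce as computation. Federated learning responds with several local updates between exchanges [2]. Decentralized SGD replaces the server by exchanges between neighbors [3], which may be compressed [4]. Liu, Chen and Zhang [1] combined these ideas in DFL and its compressed version C-DFL, and asked how the two costs should be balanced. Their upper bounds concern two particular algorithms, so they leave open what a given budget can achieve.

For losses that are only smooth, later lower bounds give a discouraging answer, up to logarithms. With a server and a convex loss, nothing beats the better of mini-batching and using a single node [5]. For non-convex losses on general networks, mini-batching within a well-chosen group is optimal among zero-respecting methods [6], even with random sparsification on symmetric links [7], [8]. In these results, cooperating nodes gain nothing from local updates.

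A Lipschitz Hessian is the standard further assumption under which they might gain. It improves the analysis of local SGD [9], [10]. On one machine, it lowers the cost of an $\epsilon$-stationary point to order $\epsilon^{-7/4}$ exact gradients [11], [12], which is optimal [13], or $\epsilon^{-7/2}$ stochastic gradients [14], [15]. Woodworth et al. [5] proved a lower bound under this assumption for convex losses with a server, and left its tightness open. We know of no matching bounds for non-convex losses, even with a server.

This paper gives matching bounds on every network. Let $L$ and $\rho$ be the Lipschitz constants of the gradient and Hessian, $\Delta$ the initial gap, and $\sigma^2$ the gradient variance. Put
$$T=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad \kappa=\frac{L}{\sqrt{\rho\epsilon}},\qquad \nu=\frac{\sigma^2}{\epsilon^2}.$$
Here $T$ is the iteration count of the cubic Newton method [16]. Our contributions are the following.

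- **Optimal convergence on every network.** Let $s_u(m)$ be the number of computation steps in which node $u$ can collect $m$ samples under the schedule. Up to logarithms, the optimal number of computation steps per node is $T\Gamma$, where
$$\Gamma=\min_u\ \max_{1\le k\le\sqrt\kappa}\ k\,s_u(\nu/k^8).\tag{1}$$
The lower bound holds for all randomized algorithms.
- **Design of N-DFL.** The upper bound rests on a new accelerated iteration. For every $k$, it needs only about $Tk$ batches larger than $\nu/k^8$.
- **Optimal compressed communication.** To beat a single node by more than a logarithmic factor using $S$ computation steps, about $dT^2\nu/S$ bits are necessary and sufficient in dimension $d$.

Section II gives the model and Section III the algorithm. Section IV states the convergence results, and Section V treats compression. Sections VI and VII discuss the scope and conclude. Complete proofs are in the appendices.

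### A. Notations

We write $\|\cdot\|$ for Euclidean and operator norms, and $C$ for large absolute constants whose value may change. Let $\mathcal L=\log_2(2NT\kappa\nu)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors of at most $C\mathcal L^C$. Symbols defined in an appendix are local to it.

## II. System Model

The $N$ nodes form a known connected undirected graph and minimize $F:\mathbb R^d\to\mathbb R$. A round has $\tau_1\ge1$ computation steps, followed by a phase of $\tau_2\ge1$ communication steps.

In a computation step, each node chooses a point $w$ and receives $g(w,\xi)$ for a fresh independent sample $\xi$. In a communication step, each node may send an arbitrary message to each neighbor. Queries and messages are measurable functions of the node's history and a shared random seed.

A run has $S$ computation steps, hence $K=\lceil S/\tau_1\rceil$ rounds. Its output $\hat w$ may depend on the seed and all histories. This covers DFL, C-DFL and the averaged model of [1].

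Let $V_u(r)$ be the number of nodes within distance $r$ of $u$. For $m>0$, the *collection time* in (1) is
$$s_u(m)=\min\{s\in\{1,2,\dots\}:\ s\,V_u(\lfloor s/\tau_1\rfloor\tau_2)\ge m\}.$$
It is nondecreasing in $m$, and directly from the definition,
$$m/N\le s_u(m)\le\lceil m\rceil,\qquad s_u(am)\le\lceil a\rceil s_u(m).\tag{2}$$

## III. Design of N-DFL

### A. Motivation

Take $\rho=\epsilon=1$. Two gradients at distance $\lambda$, each accurate to $\lambda^2$, give a Hessian-vector product with error $O(\lambda)$ per unit length. This takes only $\nu/\lambda^4$ samples, so a small neighborhood can compute a rough product.

An accelerated method needs about $\sqrt\kappa$ products per Newton step. We arrange that only $O(k)$ of them need error below $k^2$. Large neighborhoods then communicate rarely, small ones communicate more often, and the roughest products are local updates.

### B. N-DFL

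Let $n=2^J$ be the least power of two with $n\ge\max\{2,\sqrt\kappa\}$. Set
$$\mu=144J^2,\qquad \eta=1/(\mu n^2),\qquad \epsilon_0=\epsilon/(500J^3).$$
In the algorithm and its analysis, we rescale $w$ and $F$ so that $\rho=\epsilon_0=1$. Then
$$L=\kappa\sqrt{500J^3}\le1/\eta,\qquad \Delta=\tilde O(T),\qquad \sigma^2=\tilde O(\nu).$$
The *leader* is a node $u$ attaining (1). The *scales* are $k=1,2,4,\dots,n$.

**Inter-node communication.** Let $m_k=\lceil10^4\sigma^2/k^8\rceil$ and $s_k=\lfloor S/(\Lambda_0Tk)\rfloor$, where $\Lambda_0=\tilde O(1)$ is fixed in Appendix A. In a *batch* of scale $k$, the leader sends a point down a breadth-first tree to its $\lceil m_k/s_k\rceil$ nearest nodes, itself included. Each node draws $s_k$ gradients there, and the results are averaged up the tree.

The estimate $\mathrm{Est}_k(w)$ uses $\lceil C\mathcal L\rceil$ batches at $w$. It returns a batch mean lying within $k^4/6$ of more than half of the means, or zero if there is none. Given the current model $w$ and $\hat g=\mathrm{Est}_1(w)$, define
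$$\mathrm{Hv}_k(c)=\frac{\|c\|}{k^2}\Big[\mathrm{Est}_k\Big(w+k^2\frac{c}{\|c\|}\Big)-\hat g\Big],\qquad \mathrm{Hv}_k(0)=0.$$

**Local update.** Starting from $v_0=x_0=Y_0=0$, the leader defines $v_t$ and $x_t$ for $t=1,\dots,n$ by
$$\sum_{j\ge0:\ 2^j\mid t}(v_t-v_{t-2^j})=-\eta(\hat g+Y_t-Y_{t-1}),\qquad x_t=x_{t-1}+v_t.\tag{3}$$
Here $Y_t$ estimates $\nabla^2F(w)Z_t$, where $Z_t=z_1+\dots+z_t$ and $z_t=x_{t-1}+v_{t-1}/2$.

To form $Y_t$, put $a_r=v_r-v_{r-1}$. Summation gives
$$Z_t=\sum_{r<t}\tfrac12(t-r)(t-r+2)a_r.$$
For $1\le b<n$, let $h=h(b)$ be the largest power of two dividing $b$. The blocks $(b-h,b]$ with $b<t\le b+h$ partition $\{1,\dots,t-1\}$, as in the binary expansion of $t-1$. Define
$$(c_{b,0},c_{b,1},c_{b,2})=\sum_{l=0}^{h-1}\Big(\frac{l(l+2)}2,\ h(l+1),\ \frac{h^2}2\Big)a_{b-l}.\tag{4}$$
Let $\phi_{b,i}(t)=((t-b)/h)^i$ for $b<t\le b+h$, and $\phi_{b,i}(t)=0$ otherwise. Expanding the quadratic gives $Z_t=\sum_{b,i}\phi_{b,i}(t)c_{b,i}$. We set
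$$Y_t=\sum_{b,i}\phi_{b,i}(t)\,\mathrm{Hv}_{n/h(b)}(c_{b,i}).\tag{5}$$
Each product is computed once, right after $v_b$. Finally, put
$$\mathcal D=\sum_{t=1}^n\sum_{j:\,2^j\mid t}\|v_t-v_{t-2^j}\|^2,\qquad R=n\sqrt{\mathcal D}.$$

**Algorithm 1 (N-DFL).** Start at $w=0$ and repeat the following epoch at most $\lfloor\Delta\rfloor+1$ times. If no epoch stops, output $w$.

1. Compute $\hat g=\mathrm{Est}_1(w)$ and run (3)–(5).
2. If $R\le1$, output $w+Z_n/n$ and stop.
3. Otherwise add $\pm x_n/R$ to $w$, choosing a sign for which the step has nonpositive inner product with $\hat g$.

Several ingredients have precedents. Extrapolated queries reduce noise in [15], nested batch sizes appear in [17], and binary blocks come from [18]. The alternative between a long descent step and a nearly stationary average follows [12]. The new ingredient is recursion (3), which dissipates energy at every time scale and thereby absorbs the errors in (5).

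## IV. Convergence Analysis

### A. Preliminaries

**Assumption 1.**

1. $\nabla F$ is $L$-Lipschitz and $\nabla^2F$ is $\rho$-Lipschitz.
2. $F(0)-\inf F\le\Delta$.
3. At every node, $\mathbb E g(w,\xi)=\nabla F(w)$ and $\mathbb E\|g(w,\xi)-\nabla F(w)\|^2\le\sigma^2$.

Apart from the Hessian condition, this is the non-convex setting of [1, Proposition 1]. Throughout, $\kappa,\nu\ge1$ and $T\ge C\mathcal L^4$. For $\sigma>0$, these conditions hold for all small $\epsilon$.

**Definition 1.** An algorithm *succeeds* if $\Pr(\|\nabla F(\hat w)\|\le\epsilon)\ge2/3$ on every instance satisfying Assumption 1.

### B. Convergence Results

**Proposition 1 (Convergence of N-DFL).** *For every network, schedule and dimension, there is $S_0=\tilde O(T\Gamma)$ such that N-DFL succeeds with any budget $S\ge S_0$. It transmits $\tilde O(T^2\nu/S)$ vectors in the whole network.*

*Proof outline.* An energy identity shows that (3) decreases the quadratic model by a multiple of $\mathcal D/\eta$, even for an indefinite Hessian. Each product error enters (3) with weights summing to zero. It therefore interacts only with changes of $v_t$, which $\mathcal D$ controls. Appendix A has the full proof.

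**Proposition 2 (Optimality).** *Let $d\ge(2NT\kappa\nu)^C$. On every network and schedule, every successful algorithm has $S=\tilde\Omega(T\Gamma)$.*

*If it also has $S\le T(\nu+\sqrt\kappa)$ and chooses all queries of a round when the round begins, then $K=\tilde\Omega(T\sqrt\kappa)$.*

*Proof outline.* The hard function hides a sequence of directions. Each of about $T$ stages contains about $k$ directions that cost $\nu/k^8$ samples each, for every scale $k$. The scales are interleaved, so a fast algorithm must collect samples quickly at all scales around one node. Appendix B has the full proof.

**Corollary 1 (Complete graph).** *In the dimensions of Proposition 2, the least successful budget is*
$$S=\tilde\Theta\Big(T\Big[\sqrt\kappa+\frac\nu N+\min\big\{\nu,\ \tau_1\sqrt\kappa,\ \nu^{1/8}\tau_1^{7/8}\big\}\Big]\Big).\tag{6}$$

*Proof.* Here $s_u(m)=\Theta(1+m/N+\min\{m,\tau_1\})$. Maximizing each term in (1) gives (6). For the last term, $\min\{\nu/k^7,k\tau_1\}$ peaks at $k=(\nu/\tau_1)^{1/8}$, truncated to $[1,\sqrt\kappa]$. ∎

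**Remark 1 (Role of $\tau_1$).** The first two entries of the minimum correspond to a single node and to accelerated mini-batching. The third is smaller than both when $\nu/\kappa^4<\tau_1<\nu$. When it dominates (6), the optimal balance is $K^8\tau_1=\tilde\Theta(T^8\nu)$.

**Corollary 2 (Rings and tori).** *Consider a torus with equal sides and dimension $p\le7$. Assume $\sqrt\kappa\le\nu/N$, and put $k_*=\min\{\sqrt\kappa,N^{1/7}\}$. With*
$$\tau_1=\lceil\nu/(Nk_*)\rceil,\qquad\tau_2=\lceil N^{1/p}/k_*\rceil,$$
*N-DFL achieves linear speedup, $S=\tilde O(T\nu/N)$, with*
$$K=\tilde O(Tk_*),\qquad K\tau_2=\tilde O(TN^{1/p}).$$
*If $d$ is as in Proposition 2 and $N$ exceeds a suitable power of $\mathcal L$, both counts are necessary for linear speedup, up to logarithms.*

*Proof.* We have $V_u(r)=\Theta(\min\{N,(1+r)^p\})$. For $N^{1/7}\le k\le\sqrt\kappa$, (2) gives $ks_u(\nu/k^8)\le2\nu/N$. For $k\le k_*$, the choice $s=C\tau_1\lceil k_*/k\rceil$ reaches $\Omega(N/k^7)$ nodes and so collects $\nu/k^8$ samples. Hence $\Gamma=O(\nu/N)$, and the upper bounds follow.

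Conversely, linear speedup forces $\Gamma=\tilde O(\nu/N)$. Since $\Gamma$ is at least its value on the complete graph, (6) gives $\tau_1=\tilde O(\nu/(Nk_*))$. As $S=\tilde\Omega(T\nu/N)$, we get $K=\tilde\Omega(Tk_*)$. Also $s=s_u(\nu)=\tilde O(\nu/N)$, which requires $s\tau_2/\tau_1=\tilde\Omega(N^{1/p})$. Together with $S=\tilde\Omega(Ts)$, this bounds $K\tau_2$. ∎

**Remark 2 (Role of $\tau_2$ and the topology).** For linear speedup, scale $k$ contacts about $N/k^7$ nodes $k$ times per epoch. On a $p$-dimensional torus, this takes $k(N/k^7)^{1/p}$ communication steps. The whole network is the bottleneck for $p<7$, and small neighborhoods are the bottleneck for $p>7$.

**Table I.** Complete graph and small $\epsilon$, with logarithms omitted. The first two rows do not use the Hessian condition.

| Method | Steps $S$ | Rounds $K$ |
|---|---|---|
| DFL, tuned bound of [1] | $L\Delta\sigma^2/(N\epsilon^4)$ | $NL\Delta/\epsilon^2$ |
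| Mini-batch SGD | $L\Delta\sigma^2/(N\epsilon^4)$ | $L\Delta/\epsilon^2$ |
| Any method without local updates | at most $T(\nu+\sqrt\kappa)$ | at least $\Delta L^{1/2}\rho^{1/4}/\epsilon^{7/4}$ |
| N-DFL (optimal) | $\Delta\sqrt\rho\,\sigma^2/(N\epsilon^{7/2})$ | $N^{1/7}\Delta\sqrt\rho/\epsilon^{3/2}$ |

## V. Optimal Balance under Compressed Communication

Now messages are nonempty binary strings, and $B$ bounds their total length over all links and steps. Any encoding is allowed, and silence is free. In this section, the hidden factors are powers of $\mathcal L'=\mathcal L+\log_2(d\tau_2)$.

**Proposition 3 (Bits versus computation).** *For $S\ge S_0$, a quantized N-DFL succeeds with $B=\tilde O(dT^2\nu/S)$. Conversely, if $d\ge C\mathcal L'^2$ and $S\le T\nu/(C\mathcal L)$, every successful algorithm has $B=\tilde\Omega(dT^2\nu/S)$. Where both statements apply, the optimal costs on every connected network satisfy*
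$$S\cdot B=\tilde\Theta\big(d\rho\Delta^2\sigma^2/\epsilon^5\big).$$

*Proof outline.* Rounding costs $\tilde O(d)$ bits per vector. For the converse, we build a function on which each of $\Theta(T)$ advances requires a fresh key of $\tilde\Omega(d)$ bits. A node can help only if it finds the key itself or receives that many bits. Appendix C has the full proof.

## VI. Discussion

N-DFL keeps the schedule of [1], but it replaces gossip averaging by aggregation at a leader and uses the problem constants. Its guarantee needs identically distributed data. The lower bounds also hold for heterogeneous data, which include this case. We have not optimized the logarithmic factors, treated convex losses, or run experiments.

## VII. Conclusion

For non-convex losses with Lipschitz Hessians, formula (1) gives the value of every DFL schedule on every network, up to logarithms. Local updates reduce the optimal number of rounds by a polynomial factor. The same algorithm also minimizes the number of bits.

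## Appendix A: Proof of Proposition 1

### A. Preliminaries

Suppose each batch of scale $k$ has at least $m_k$ samples; feasibility is checked below. By Chebyshev's inequality, its mean has error at most $k^4/24$ with probability at least $0.94$. We use only that the error is at most $k^4/12$ with probability at least $0.9$.

If most batches of a call are this accurate, then $\mathrm{Est}_k$ has error at most $k^4/4$. By Hoeffding's inequality and a union bound, this holds for all calls with probability at least $0.9$. We work on that event.

Fix an epoch and let $H=\nabla^2F(w)$. The Taylor remainder of the gradient at distance $k^2$ is at most $k^4/2$, so
$$\|\mathrm{Hv}_k(c)-Hc\|\le k^2\|c\|.\tag{7}$$

### B. The Supporting Lemma

**Lemma 1.** *Let $q(x)=\langle\hat g,x\rangle+\frac12\langle x,Hx\rangle$ and $\bar z=Z_n/n$. Then*
$$\|x_n\|,\|\bar z\|\le\sqrt{2J}\,R,\qquad q(x_n)\le-\mu R^2/8,\qquad\|\nabla q(\bar z)\|\le(J+2)\mu R.$$

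*Proof.* The quantity $\mathcal D$ sums the squared increments of $v$ over all dyadic intervals in $(0,n]$. Every integer interval is a disjoint union of at most $2J$ of these. By Cauchy–Schwarz, any disjoint intervals $(s_i,t_i]\subset(0,n]$ satisfy
$$\sum_i\|v_{t_i}-v_{s_i}\|^2\le2J\mathcal D.\tag{8}$$
In particular $\|v_t\|\le\sqrt{2J\mathcal D}$, which proves the first claim.

*The errors.* Set $v_{n+1}=0$ and define
$$\alpha_b=\max_{b-h<t\le b}\|v_t-v_{b-h}\|,\qquad\beta_b=\max_{b<t\le b+h+1}\|v_t-v_b\|.$$
The weights of $a_r$ in (4) lie in $[0,h^2]$ and are nonincreasing in $r$. Summation by parts gives $\|c_{b,i}\|\le h^2\alpha_b$. By (7), the error $e_{b,i}$ of the corresponding product satisfies
$$\eta\|e_{b,i}\|\le\eta n^2\alpha_b=\alpha_b/\mu.$$

Let
$$E_t=Y_t-HZ_t=\sum_{b,i}\phi_{b,i}(t)e_{b,i},\qquad W=\eta\sum_{t=1}^n\langle E_t-E_{t-1},v_t\rangle.$$
The last sum may be extended to $t=n+1$. The increments of $\phi_{b,i}$ are supported on $(b,b+h+1]$, sum to zero, and have total absolute value $2$. Subtracting $v_b$ from $v_t$ in their contribution gives
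$$|W|\le\frac6\mu\sum_b\alpha_b\beta_b.$$

Indices $b$ with the same $h$ are $2h$ apart. For these indices, (8) gives $\sum\alpha_b^2\le2J\mathcal D$ and $\sum\beta_b^2\le4J\mathcal D$. The second bound allows for one interval ending at $n+1$, which contributes $\|v_b\|^2$. There are $J$ values of $h$, so
$$|W|\le\frac{18J^2\mathcal D}{\mu}=\frac{\mathcal D}8,\qquad\eta\|E_n\|\le\frac{3J\sqrt{2J\mathcal D}}{\mu}\le\sqrt{\mathcal D}.\tag{9}$$

*The energy.* Take the inner product of (3) with $v_t$ and sum over $t$. The identity $2\langle a-b,a\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ telescopes for each $j$, giving
$$\frac{J+1}2\|v_n\|^2+\frac{\mathcal D}2=-\eta\sum_t\langle\nabla q(z_t),v_t\rangle-W.$$
Since $q$ is quadratic,
$$q(x_t)-q(x_{t-1})=\langle\nabla q(z_t),v_t\rangle+\tfrac12\langle Ha_t,v_t\rangle.$$
Moreover, $\|H\|\le1/\eta$ gives
$$\sum_t\tfrac12\langle Ha_t,v_t\rangle=\tfrac14\langle Hv_n,v_n\rangle+\tfrac14\sum_t\langle Ha_t,a_t\rangle\le\frac{\|v_n\|^2+\mathcal D}{4\eta}.$$
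Together with (9), these yield $\eta q(x_n)\le-\mathcal D/8$, which is the second claim.

*The average.* Summing (3) itself gives
$$(J+1)v_n=-\eta(n\nabla q(\bar z)+E_n).$$
Since $(0,n]$ is dyadic, $\|v_n\|\le\sqrt{\mathcal D}$. The third claim follows from (9). ∎

### C. Proof of Proposition 1

*Correctness.* If $R\le1$, Lemma 1 gives
$$\|\nabla F(w+\bar z)\|\le(J+2)\mu+\tfrac14+J\le500J^3=\epsilon.$$
If $R>1$, the step $s=\pm x_n/R$ satisfies $q(s)\le q(x_n)/R^2\le-18J^2$ and $\|s\|\le\sqrt{2J}$. Hence
$$F(w+s)-F(w)\le q(s)+\|s\|/4+\|s\|^3/6\le-1.$$
At most $\lfloor\Delta\rfloor$ such steps are possible, so some epoch stops.

*Time.* An epoch makes at most $3k/2$ calls of scale $k$. The run therefore has at most $\Lambda_1Tk$ batches of that scale, with $\Lambda_1=\tilde O(1)$. Set $\Lambda_0=6(J+1)\Lambda_1$.

Since $k\le2\sqrt\kappa$, (1) and (2) give $s_u(m_k)=\tilde O(\Gamma/k)$. Thus $s_k\ge s_u(m_k)$ for all $k$ once $S\ge S_0=\tilde O(T\Gamma)$. The tree of a batch then exists and has depth at most $\lfloor s_k/\tau_1\rfloor\tau_2$. Sending down, sampling and summing up each span at most $s_k$ computation steps. The total is at most $\sum_k3\Lambda_1Tks_k\le S/2$.

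*Messages.* A batch sends $2(\lceil m_k/s_k\rceil-1)$ vectors. This is zero if $m_k=1$, and $\tilde O(\nu T/(Sk^7))$ otherwise. The total is $\tilde O(T^2\nu/S)\sum_kk^{-6}$. ∎

## Appendix B: Proof of Proposition 2

We use the chain method of [19], [20]. The saturating links and the very rare exact correction follow the convex construction of [5], where the exponent $1/8$ is already implicit. Cascades with positive forcing appear in [13]. The interleaving of scales is new, and it is what produces the order of minimum and maximum in (1).

### A. Preliminaries

A *slot* is a pair consisting of a node and a computation step. Slot $(v,s)$ *precedes* $(v',s')$ if $s<s'$ and the distance from $v$ to $v'$ is at most the number of communication steps between them. Every slot precedes the output. This relation is transitive, and each query is determined by the seed and the answers at preceding slots.

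A *hidden chain* is a random instance determined by independent secrets $\omega_1,\dots,\omega_M$. Secret $i$ determines a *door* $U_i\subset\mathbb R^d$, with $\Pr(w\in U_i)\le\delta$ for every $w$. The *level* of $w$ is the largest $i$ with $w\in U_i$, or $0$ if there is none.

Each slot has an independent uniform coin in $[0,1]$. A query of level $i-1<M$ is *lucky* if its coin is at most a given number $p_i$. The *yield* of a query is its level, plus one if it is lucky. We require two properties.

- **(H1)** An answer is a function of the query, its level, its yield $y$, and $\omega_1,\dots,\omega_y$.
- **(H2)** Every point of level below $M$ has $\|\nabla F\|>\epsilon$.

**Lemma 2.** *Except with probability $(NS+1)M^2\delta$, for every $i\ge1$, each query or output of level at least $i$ is preceded by a lucky query of level $i-1$.*

*Proof.* Fix $i$. Define a blind run with the same seed and coins, which computes levels using only the doors below $i$. It answers according to (H1) if the resulting yield is below $i$, and answers zero otherwise.

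This run is independent of $\omega_i,\dots,\omega_M$. Except with probability $(NS+1)M\delta$, none of its queries, nor its output, lies in one of their doors.

Suppose a point of the real run violates the claim for $i$. Among it and its predecessors, take an earliest point of level at least $i$. All predecessors of this point have yield below $i$, so by induction both runs agree on them. The point thus occurs in the blind run too. A union bound over $i$ finishes the proof. ∎

### B. The Hard Function

Since $\Gamma\le\nu+\sqrt\kappa$, we may assume $S\le T(\nu+\sqrt\kappa)$. Let $2^J$ be the largest power of two not exceeding $\sqrt\kappa$, and put
$$\ell=\lceil\log_2(200NS(J+1))\rceil,\qquad\Lambda=2\ell(J+1),\qquad T'=\lfloor T/(C\Lambda^2)\rfloor\ge1.$$

Define sequences of links recursively. The sequence $\mathsf W_{2^{J+1}}$ is empty. The sequence $\mathsf W_k$ consists of $\mathsf W_{2k}$, then $2\ell$ links of scale $k$, then $\mathsf W_{2k}$ again.

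Number the links of $\mathsf W_1$ as $1,\dots,n$, and set $c_i=\Lambda k$ if link $i$ has scale $k$. There are $2\ell k$ links of scale $k$, so $\sum_i1/c_i=1$. Let $m_0=m_n=1$, and let $m_i=1/c_i+1/c_{i+1}$ otherwise.

Fix smooth, bounded, nonnegative, nondecreasing functions $\Psi,\Phi$ with bounded derivatives, such that:

- $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[1,\infty)$;
- $\Phi'=162$ on $[-1,163]$.

Let $C_1=1+\sup\Phi'+\sup\Psi'\sup\Phi$. Fix a smooth convex $\psi$ with bounded first three derivatives, equal to $t^2/2$ for $|t|\le2C_1$. For $x\in\mathbb R^{n+1}$, write $y_i=x_i/\sqrt{m_i}$ and
$$\lambda(x)=\sum_{i=1}^nc_i^6\,\psi\big(c_i^{-5/2}(y_i-y_{i-1})\big).$$
With the convention $x^0_n=1$, define
$$f(x^1,\dots,x^{T'})=\sum_{j=1}^{T'}\big[\lambda(x^j)-\Psi(x^{j-1}_n)\Phi(x^j_0)\big].$$
Call $x^j$ a *stage*, and number all $M=T'(n+1)$ coordinates consecutively. Let $\hat c_i$ be the constant of the link ending at coordinate $i$, or $1$ if that coordinate begins a stage. Let $c=\max_ic_i\le\Lambda\sqrt\kappa$.

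**Lemma 3.**

1. *$f(0)-\inf f=O(T')$. The first three derivatives of $f$ have norms $O(c^4\sqrt M)$, $O(c^2)$ and $O(1)$.*
2. *If $x$ vanishes after coordinate $i-1$, then $\nabla f(x)$ vanishes after coordinate $i$, and $|\partial_if(x)|=O(\hat c_i^4)$.*
3. *If $\|x+\nabla f(x)\|\le1$, then $x_M\ge1$.*

*Proof.* The argument of $\psi$ in link $i$ is a linear form in two consecutive coordinates, with coefficients at most $c_i^{-2}$ in absolute value. Each coordinate occurs in at most two terms of $f$. Together with $\psi\ge0$ and $\psi'(0)=\Psi(0)=\Psi'(0)=0$, this gives claims 1 and 2.

For claim 3, let $A\succeq I$ be the matrix of the form $\|x\|^2+\sum_ic_i(y_i-y_{i-1})^2$. Summing the equations $Ax=e_0$ in the variables $y$ gives
$$c_i(y_{i-1}-y_i)=\sum_{l\ge i}m_ly_l,\qquad\sum_lm_ly_l=1.$$
Thus $y$ is positive and decreasing. Since $\sum_{l\ge1}m_l\le3$, we get $y_0\ge1/4$ and $y_{i-1}\le(1+3/c_i)y_i$. Hence $y_n\ge1/(4e^3)>1/81$. The same holds with the ends exchanged, so all four corner entries of $A^{-1}$ lie in $[1/81,1]$.

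Now let $\|x+\nabla f(x)\|\le1$. In stage $j$,
$$x^j+\nabla\lambda(x^j)=\alpha e_0+\beta e_n+z,\qquad\|z\|\le1,$$
where $\alpha=\Psi(x^{j-1}_n)\Phi'(x^j_0)\ge0$, $\beta\ge0$ and $\alpha+\beta+1\le C_1$. Convexity of $\lambda$ gives $\|x^j\|\le C_1$, so every link is in its quadratic range. Therefore $x^j=A^{-1}(\alpha e_0+\beta e_n+z)$, and
$$-1\le x^j_0\le\alpha+\beta+1,\qquad x^j_n\ge(\alpha+\beta)/81-1.$$

Suppose $x^{j-1}_n\ge1$ and $x^j_n<1$. Then $\alpha+\beta<162$, so $x^j_0\in[-1,163]$ and $\alpha=162$, a contradiction. Induction on $j$ proves claim 3. ∎

### C. Proof of Proposition 2

*Embedding.* Split $\mathbb R^d$ into $M$ orthogonal subspaces of dimension at least $\lfloor d/M\rfloor$. Let $\omega_i$ be a uniform unit vector in the $i$-th subspace, and let $U$ have these columns. Put $R=Cc^4\sqrt M$ and $P(w)=w\Psi(2-\|w\|/R)$. The $j$-th derivative of $P$ is $O(R^{1-j})$. Define
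$$F_0(w)=\tfrac12\|w\|^2+f(U^\top P(w)).$$
By Lemma 3 and the chain rule, $F_0$ has gap $O(T')$, second derivative $O(c^2)$ and third derivative $O(1)$.

The doors are $\{w:|\langle\omega_i,P(w)\rangle|>\theta\}$, for a $\theta<1$ chosen below. Since $\|P\|\le2R$, Chebyshev's inequality allows $\delta=4R^2/(\theta^2\lfloor d/M\rfloor)$.

If $\|w\|\ge R$, the quadratic term gives $\|\nabla F_0(w)\|>1$. If $\|w\|<R$, then $U^\top\nabla F_0(w)=x+\nabla f(x)$ for $x=U^\top w$. Lemma 3 therefore gives $\|\nabla F_0(w)\|>1$ at every level below $M$.

*Oracle.* At a point of level $i-1$, let $x=U^\top P(w)$, and let $x^\circ$ keep only its first $i-1$ coordinates. Return
$$w+P'(w)^\top\Big[\sum_{l<i}\partial_lf(x^\circ)\omega_l+\frac{\mathbf 1_{\rm lucky}}{p_i}\partial_if(x^\circ)\omega_i+\frac{\xi'}{p'}U\big(\nabla f(x)-\nabla f(x^\circ)\big)\Big].$$
The middle term is omitted at level $M$. Here $\xi'$ is an independent Bernoulli variable of mean $p'=1/(100NS)$.

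By Lemma 3, the oracle is unbiased. For an absolute constant $C_0$, its variance is at most
$$C_0\hat c_i^8(1-p_i)/p_i+C_0c^4M\theta^2/p'.$$
Take $p_i=\min\{1,2C_0\hat c_i^8/\nu\}$, and choose $\theta$ inverse polynomial so that the second term is at most $1/2$. The variance is then at most $\nu$. With probability at least $0.99$, all $\xi'$ vanish, and conditionally on this (H1) holds. The assumed dimension makes the exceptional probability in Lemma 2 at most $0.01$.

Finally, let $F(w)=\epsilon rF_0(w/r)$ with $r=C\Lambda^2\sqrt{\epsilon/\rho}$, and scale the oracle accordingly. Assumption 1 and (H2) hold when the constant in $T'$ is large enough.

*Lucky coins are sparse.* Let $s_k=\lfloor S/(T'k)\rfloor$, and let $p(k)$ be the value of $p_i$ for links of scale $k$. A *box* of scale $k$ consists of $2s_k$ consecutive computation steps, truncated at $S$, at either one node or all nodes of a ball of radius $\lfloor2s_k/\tau_1\rfloor\tau_2$.

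A box with fewer than $1/(2p(k))$ slots contains $\ell$ coins below $p(k)$ with probability at most $2^{-\ell}$. There are at most $2NS(J+1)$ boxes. With probability at least $0.99$, none of these small boxes does so.

*Locating a node.* For a successful algorithm, all these events hold with positive probability together with an output of level $M$. Lemma 2 then gives lucky queries of levels $0,\dots,M-1$, each preceding the next. Attach the query of level $i-1$ to the link ending at coordinate $i$, if there is one.

The *duration* of a sequence of links is the difference between the steps of its last and first queries. Some stage has duration at most $S/T'$. Repeatedly taking the shorter of the two copies of $\mathsf W_{2k}$ gives nested copies
$$\mathsf W_1\supset\mathsf W_2\supset\dots\supset\mathsf W_{2^J},$$
where $\mathsf W_k$ has duration at most $s_k$. In particular $s_k\ge1$. Let $u$ be the node of a query in the innermost copy.

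Consider the $2\ell$ queries of scale $k$ in $\mathsf W_k$.

- If $s_k\ge\tau_1$, they are within distance $\lceil s_k/\tau_1\rceil\tau_2\le\lfloor2s_k/\tau_1\rfloor\tau_2$ of $u$.
- If $s_k<\tau_1$, at most one communication phase intervenes, so $\ell$ of them occur at one node.

In both cases a box contains $\ell$ of these queries. It cannot be small, so
$$2s_kV_u(\lfloor2s_k/\tau_1\rfloor\tau_2)\ge\frac1{2p(k)}\ge\frac{\nu}{4C_0\Lambda^8k^8}.$$
By (2), $ks_u(\nu/k^8)\le C\Lambda^8S/T'$ for all dyadic $k\le\sqrt\kappa$. Passing to real $k$ loses a factor of two. Hence $T\Gamma\le C\Lambda^{10}S$.

If queries are fixed when each round begins, Lemma 2 remains true with precedence restricted to distinct rounds. Then $K\ge M\ge T'\sqrt\kappa/2$. ∎

## Appendix C: Proof of Proposition 3

### A. Quantized N-DFL

Use the units of Section III. Every step of Algorithm 1 has length at most $\sqrt{2J}$ by (8), and every query is within $n^2$ of an iterate. Also $\|\nabla F(0)\|\le\sqrt{2L\Delta}$.

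The leader rounds each query to a grid, with error at most $1/(48L)$. All rounded queries and their true gradients have norm at most a known $G$ that is polynomial in $T$ and $\kappa$. Each node replaces its local average by zero if its norm exceeds $G+10\sigma\sqrt N$, and then rounds it with error at most $1/48$.

Sums along the tree are now exact and take $O(d\mathcal L')$ bits. A replacement occurs in a given batch with probability at most $0.01$. Thus a batch has error at most $k^4/12$ with probability at least $0.9$, and Appendix A applies.

### B. A Hidden Chain with Long Keys

We reuse a few registers, each a copy of $\mathbb R^D$, for many keys. Nested constructions are used for query lower bounds in fixed dimension in [21].

Fix a smooth radial function $h$, minimized at $0$, with $h(z)=\|z\|$ for $\|z\|\ge1$ and $\|\nabla h\|\le1$. Its second and third derivatives can be bounded independently of $D$. Let $\mathcal R$ be the sum of $h$ over all registers.

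Let $A(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ and $1$. Then $A''$ is Lipschitz and $A'\ge\min\{A,1-A\}^{2/3}/C$. Third derivatives below are understood almost everywhere.

By comparison of volumes, the ball of radius $r$ contains $2^D$ points at mutual distances above $r/2$. A *key* $v$ of radius $r$ is a uniform choice among them. Its door is the closed ball of radius $r/4$ around $v$ in its register. Put
$$\pi_v(z)=r+h(z)-h(z-v)\in[0,2r],\qquad\varphi_v(z)=A(2-8\|z-v\|/r).$$
If $\|z-v\|\ge1$ and $e$ is the unit vector from $z$ toward $v$, then
$$\partial_e\pi_v=1+\partial_eh\ge0,\qquad\partial_e\varphi_v\ge0.\tag{10}$$

Let $E_0$ be a large absolute constant, and set
$$r_i=E_i^{0.55},\qquad W_i=E_i^{0.95},\qquad E_{i+1}=2E_i+6W_i.$$
Then $E_i=O(2^i)$ and $W_{i+1}\le2W_i$, while $\sum_iE_i^{-0.05}$ is as small as we wish.

Start with $G_0=\pi_v+(E_0-2r_0)\varphi_v$ on the base register. Its only secret is the *base key* $v$, of radius $r_0$.

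Given $G_i$, take copies $G^0,G^1$ on the same registers $y$, with independent secrets. Add registers $z_1,z_2$ with keys $v_1,v_2$ of radius $r_i$. Drop the index $i$, and write $\varphi_j=\varphi_{v_j}(z_j)$ and $a(t)=A((t-E+2W)/W)$. Define
$$b_j=j(E+W)+G^j(y)+a(G^j(y))\,\pi_{v_{j+1}}(z_{j+1})\quad(j=0,1),\qquad b_2=E_{i+1},$$
$$G_{i+1}=(1-\varphi_2)\big[(1-\varphi_1)b_0+\varphi_1b_1\big]+\varphi_2b_2.$$
List the secrets of $G^0$ and then those of $G^1$. Merge $v_{j+1}$ into the last secret of $G^j$, taking the union of their doors. Thus $G_i$ has $M=2^i$ secrets, and we may take $\delta=(i+1)2^{-D}$.

**Lemma 4.** *The function $G=G_i$ has the following properties.*

1. *$0\le G\le E$, and its second and third derivatives are $O(1)$.*
2. *At every level below $M$, we have $G\le E-2W$.*
3. *Where $G<E-W$, some unit vector $e$ within one register has $\partial_e(G-\mathcal R)\ge1/2$.*
4. *Near a point of level $j<M$, we have $G=G^-+\Omega\pi_v$, where $v$ is the base key of secret $j+1$. The functions $G^-$ and $\Omega$ depend only on $j$ and the first $j$ secrets. Also $0\le\Omega\le1$ and $\|\nabla\Omega\|=O(1)$.*

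*Proof.* For $G_0$, the claims follow from the definitions and (10), with $1$ in place of $1/2$ and derivative bounds independent of $E_0$. We show that each induction step worsens these constants by $O(E^{-0.05})$, which suffices.

*Claims 1 and 2.* We have $b_0+W/2\le b_1\le b_2-4W$. This gives the range of $G_{i+1}$. It also gives claim 2, since $\varphi_2=0$ below the top level.

Smoothness and $0\le G^j\le E$ imply $\|\nabla G^j\|=O(\sqrt E)$. Consider the second or third derivative of $G_{i+1}$. The terms in which neither a weight nor $a(G^j)$ is differentiated form a convex combination of block-diagonal forms obeying the previous bound. Each other term is bounded by a constant times one of
$$E/r^2,\quad\sqrt E/r,\quad r/W,\quad\sqrt E/W,\quad rE/W^2.$$
All of these are at most $E^{-0.05}$.

*Claim 3.* Let $\gamma\in[1/2,1]$ be the previous constant, and put $\vartheta=E^{-0.55}$ and $\varphi_0=1$. Let $j$ be the largest index with $\varphi_j>\vartheta$.

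If $\varphi_j<1-\vartheta$, move $z_j$ toward $v_j$. By (10),
$$\partial_e(G_{i+1}-\mathcal R)\ge W\vartheta^{2/3}/(Cr)-1=E^{1/30}/C-1\ge1.$$

Otherwise $b_j$ has weight at least $1-2\vartheta$. The case $j=2$ would give $G_{i+1}\ge E_{i+1}-W_{i+1}$, so $j\le1$. There are two possibilities.

- If $G^j\ge E-W$, then $a(G^j)=1$. Move $z_{j+1}$ toward $v_{j+1}$. By (10), the derivative is at least $1-4\vartheta$.
- If $G^j<E-W$, use the direction given for $G^j$. The coefficient of $\partial_eG^j$ is $1+O(E^{-0.4})$, and the other copy contributes $O(\vartheta\sqrt E)$. Since $\partial_eG^j\ge\gamma+\partial_e\mathcal R$ and $|\partial_e\mathcal R|\le1$, the derivative is at least $\gamma-O(E^{-0.05})$.

*Claim 4.* Doors are closed, so claim 2 applies throughout a neighborhood of the point. At levels $j<2^i$, we have $G_{i+1}=G^0$ locally. At levels $2^i\le j<2^{i+1}$, we have locally
$$G_{i+1}=(1-\varphi_1)b_0+\varphi_1(E+W+G^1).$$
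The new weight is $\Omega$ or $\varphi_1\Omega$, and $\|\nabla\varphi_1\|=O(1/r)$. ∎

Let $F_0=\mathcal R-G_i$, whose gap is at most $E_i$. Below level $M$, the oracle returns
$$\nabla\mathcal R-\nabla G^--p^{-1}\mathbf 1_{\rm lucky}\nabla(\Omega\pi_v).$$
At level $M$, it returns the exact gradient. It is unbiased, satisfies (H1), and has variance $O((1-p)/p)$.

Set $F(w)=4\epsilon rF_0(w/r)$ with $r=C\sqrt{\epsilon/\rho}$. Then Assumption 1 and (H2) hold with
$$M=\Theta(T),\qquad p=\min\{1,C/\nu\},\qquad D=\lfloor d/(2i+1)\rfloor=\Omega(d/\mathcal L).$$

### C. Proof of the Lower Bound

Since $D\ge C\mathcal L'$, Lemma 2 fails with probability at most $0.01$. In particular, a successful algorithm has $S\ge M$.

*Imports cost bits.* Call a query an *import* if its level exceeds the largest earlier yield at the same node, initially $0$.

Fix a node, the seed, the coins and a possible list of received messages, and run the node on this list. Condition on its history, the levels of its queries, and the secrets up to its largest yield. By (H1), each later secret is conditioned only on its door missing at most $S$ fixed points.

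The next query is therefore an import with probability at most $M\delta/(1-S\delta)\le2M\delta$. The probability of at least $a$ imports is at most $(2SM\delta)^a\le2^{-aD/2}$.

There are at most $(2NK\tau_2)^b$ lists of $b$ bits, counting senders and arrival times. Take $a=\lfloor C\mathcal L'b/D\rfloor+1$, so that
$$2^{-aD/2}\le2^{-D/4}2^{-C\mathcal L'b/4}.$$
Sum over nodes, $b\ge0$ and lists. With probability at least $0.99$, the whole run has at most $I=C\mathcal L'B/D$ imports.

*Speedup needs imports.* Let $\ell=\lceil\log_2(100NS)\rceil$, so that $M\ge4\ell$. Divide the run into windows of
$$s=\lceil4\ell S/M\rceil\le5\ell S/M$$
computation steps. The hypothesis on $S$ gives $sp\le1/2$. With probability at least $0.99$, no node has $\ell$ coins below $p$ in one window.

Call a query *marked* if its node has made an import in the current window, counting the query itself. If the largest yield before a window is $y$, its unmarked queries have yield at most $y+\ell$. By Lemma 2, every value up to the largest yield so far has been the yield of a lucky query. Reaching level $M$ therefore requires at least
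$$M-\ell\big(M/(4\ell)+1\big)\ge M/2$$
lucky marked queries.

On the events above, there are at most $sI$ marked queries. Whether a query is marked is determined before its coin is read. The first $\lfloor sI\rfloor$ marked queries thus contain at most $psI$ lucky ones in expectation. By Markov's inequality, the success probability is at most $0.03+2psI/M$.

Hence $psI\ge M/4$, which gives
$$B\ge\frac{dT^2\nu}{C\mathcal L'^3S}.\qquad∎$$
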